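\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{titlesec}
\titleformat*{\section}{\centering}
\numberwithin{equation}{section}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\F}{\mathcal F}
\newcommand{\K}{\overline\Theta}
\newcommand{\est}{\widetilde\theta^{GH}}

\title{A SHORT PROOF OF THE ASYMPTOTIC THEORY\\ FOR THE GQARCH-IT\^O MODEL}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

The GQARCH-It\^o model describes volatility asymmetry using daily and intraday prices together. Yuan et al.\ (2021) showed that its quasi-maximum likelihood estimator is consistent, converges at the rate $m^{-1/4}+n^{-1/2}$, and is asymptotically normal. In this paper, we give a simpler proof of these results. An exact identity writes the likelihood ratio as a quadratic form minus a linear form on the whole parameter space, and one H\"older bound controls the coefficients. The rate follows at once, with no preliminary proof of consistency, and completing the square gives the normal limit. Two of the original assumptions are not needed.

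\medskip
\noindent\textbf{MOS subject classification:} 62M10, 62F12

\section{INTRODUCTION}

Asset prices are recorded at two time scales, and volatility can be studied at either. Kim and Wang (2016) joined the two in the GARCH-It\^o model, a diffusion whose daily returns obey a GARCH recursion. Yuan et al.\ (2021) added the asymmetric term of Sentana (1995) and obtained the GQARCH-It\^o model. Their main result is the asymptotic theory of a quasi-maximum likelihood estimator based on $n$ days with an average of $m$ observations a day.

Results of this kind have a long history. Lee and Hansen (1994) and Berkes et al.\ (2003) treated GARCH models by first proving consistency and then expanding the score, with the Hessian controlled through third derivatives. Kim and Wang (2016) and Yuan et al.\ (2021) followed that route. Straumann and Mikosch (2006) gave the simplest version known to us, in which a uniform ergodic theorem replaces the third derivatives. It still needs a separate consistency proof, moment bounds involving the first and second derivatives of the conditional variance, and control of the initial value in the differentiated recursion. Recent work on GARCH-It\^o models, such as Song (2026), keeps the two stages.

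Our proof has one stage and rests on three observations. First, the difference between the fitted and the true conditional variance is exactly linear in the error $\Delta$ of the recursion coefficients. Second, the likelihood ratio is therefore exactly of the form $\Delta^TH_n\Delta-\Delta^TS_n$, where $H_n$ and $S_n$ are ergodic averages depending on the parameter. Third, H\"older's inequality gives these averages an integrable envelope on the \emph{whole} parameter space, and the limit of $H_n$ is positive definite everywhere, which need not be true of the Hessian. So there is no need to localize. The Hessian, its convergence, and the bounds on variance ratios and higher derivatives all drop out, and the initial value is handled by continuity alone.

Several ingredients are borrowed. A linear identity of the above kind was used by Drost and Klaassen (1997) in their local analysis of GARCH(1,1). The use of the uniform ergodic theorem follows Straumann and Mikosch (2006). Completing the square is a standard way to obtain a normal limit (Pollard, 1984, Chapter VII). In Lemma~\ref{rank} we freeze the volatility over a short interval, as in Fournier and Printems (2010). Our contribution is the global quadratic representation and its envelope.

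Section 2 recalls the model, Section 3 states the results, and Section 4 concludes. The proofs are in the Appendix.

\section{GQARCH-IT\^O MODEL}

\subsection{GQARCH-It\^o model}

Let $B_t$ be a standard Brownian motion for a filtration $\F_t$. Let $\theta=(\omega,\beta,\gamma,\alpha)$ with $\omega,\beta>0$ and $0<\gamma<1$.

\begin{definition}\label{model}
A log price follows the GQARCH-It\^o model if $dX_t=\mu\,dt+\sigma_t\,dB_t$, where $\sigma_t\ge0$ is adapted, is positive at integer times, and satisfies on each day $i-1<t\le i$
\begin{equation}\label{sde}
\sigma_t^2=\sigma_{i-1}^2+(t-i+1)\{\omega+(\gamma-1)\sigma_{i-1}^2\}+\beta M_t^2+\alpha M_t,
\qquad M_t=\int_{i-1}^t\sigma_s\,dB_s .
\end{equation}
\end{definition}

The daily innovation is $Z_i=X_i-X_{i-1}-\mu$, and the integrated volatility is $V_i=\int_{i-1}^i\sigma_t^2\,dt$.

\subsection{Integrated volatility for GQARCH-It\^o model}

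Put
\[
a=\frac{e^\beta-1-\beta}{\beta^2},\qquad b=\frac{e^\beta-1}{\beta},\qquad
\rho=b-(1-\gamma)a=\int_0^1(1-t+\gamma t)e^{\beta(1-t)}dt,
\]
and let $\omega^g=b\omega$, $\beta^g=\rho\beta$ and $\alpha^g=\rho\alpha$. Throughout, $|\cdot|$ is the Euclidean norm, and $c,C$ are positive constants that may change from line to line. The decomposition in (a) below is due to Yuan et al.\ (2021); we give a direct proof.

\begin{proposition}\label{decomp}
(a) We have $V_i=h_i+D_i$, where
\[
h_i=a\omega+\rho\sigma_{i-1}^2,\qquad
D_i=\int_{i-1}^i\big(e^{\beta(i-t)}-1\big)(2M_t+\alpha/\beta)\,\sigma_t\,dB_t,
\]
and
\begin{equation}\label{rec}
h_{i+1}=\omega^g+\gamma h_i+\beta^gZ_i^2+\alpha^gZ_i .
\end{equation}

(b) Given $\F_{i-1}$, both $Z_i$ and $D_i$ have mean zero. Moreover, $E[Z_i^2|\F_{i-1}]=h_i$ and $E[Z_i^8+D_i^4|\F_{i-1}]\le Ch_i^4$.

(c) If $E|D_i|<\infty$, then $EZ_i^2=Eh_i<\infty$.
\end{proposition}

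\section{PARAMETER ESTIMATION FOR GQARCH-IT\^O MODEL}

\subsection{Quasi-maximum likelihood estimation}

From now on the data, and hence $h_i$ and $D_i$, are generated with the true parameter $\theta_0=(\omega_0,\beta_0,\gamma_0,\alpha_0)$, while $\theta$ ranges over the closure $\K$ of a parameter set $\Theta$. As in Yuan et al.\ (2021), the $Z_i$ are treated as observed, and $RV_i$ is an estimator of $V_i$ computed from noisy intraday prices. The fitted variances are
\[
\widetilde g_{i+1}(\theta)=\omega^g+\gamma\widetilde g_i(\theta)+\beta^gZ_i^2+\alpha^gZ_i .
\]
The initial value $\widetilde g_1$ may be any $\F_0$-measurable positive continuous function on $\K$, such as a constant or $a\omega+\rho\sigma_0^2$. With $\ell(g,y)=\log g+y/g$, define
\[
\widetilde L^{GH}_{n,m}(\theta)=-\frac1{2n}\sum_{i=1}^n\ell\big(\widetilde g_i(\theta),RV_i\big),
\qquad
L^{GH}_n(\theta)=-\frac1{2n}\sum_{i=1}^n\ell\big(\widetilde g_i(\theta),\widetilde g_i(\theta_0)\big).
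\]
The estimator $\est$ is any measurable maximizer of $\widetilde L^{GH}_{n,m}$ on $\K$. By continuity, a maximizer on $\Theta$ is also one on $\K$.

\subsection{Asymptotic theory of estimators}

We keep the lettering of Assumption 1 in Yuan et al.\ (2021).

\begin{assumption}\label{ass}
(a) $\Theta$ is a bounded open set containing $\theta_0$, for example a box. On $\K$ we have $\beta>0$, $0\le\gamma<1$ and $(\alpha^g)^2<4\omega^g\beta^g$.

(b) $E|D_1|<\infty$.

(d) The model runs over all real times, and $(D_i,Z_i)$ is stationary and ergodic.

(f) $\sup_i\|RV_i-V_i\|_{L_{1+\delta}}\le Cm^{-1/4}$ for some $\delta>0$.
\end{assumption}

Their moment condition (c) holds automatically by Proposition~\ref{decomp}(b), and their condition (g) on $E[RV_i|\F_{i-1}]$ is not used. Of their condition (e) we need only $n^2/m\to0$, in Theorem~\ref{clt}.

Two points that they leave implicit are explicit here. First, they print no restrictions on the endpoints of their box, but their likelihood and proof require variances that stay away from zero and a stable recursion. This is the role of the inequalities in (a). For $\beta>0$ and $0\le\gamma<1$, the last inequality and the positivity in Definition~\ref{model} both follow from the usual GQARCH condition $\alpha^2<4\omega\beta$. Second, they state (d) for $(D_i,Z_i^2)$ but apply it to functions of the signed returns. We have stated the form that is used. Proposition~\ref{onesided} shows that the printed form suffices.

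\begin{theorem}\label{rate}
Let Assumption~\ref{ass} hold.

(a) For every $n\ge5$, $\theta_0$ is almost surely the unique maximizer of $L_n^{GH}$. As $m,n\to\infty$, $\est\to\theta_0$ in probability.

(b) As $m,n\to\infty$, $|\est-\theta_0|=O_p(m^{-1/4}+n^{-1/2})$.
\end{theorem}

The limiting covariance is expressed through the stationary version of the fitted variance,
\begin{equation}\label{series}
g_i(\theta)=\sum_{k\ge0}\gamma^k\big(\omega^g+\beta^gZ_{i-1-k}^2+\alpha^gZ_{i-1-k}\big).
\end{equation}
Let $\dot g_1$ be the gradient of $g_1$ at $\theta_0$.

\begin{theorem}\label{clt}
Let Assumption~\ref{ass} hold, and let $m,n\to\infty$ with $n^2/m\to0$. Then
\[
\sqrt n\,(\est-\theta_0)\xrightarrow{d}N(0,B^{-1}A^{GH}B^{-1}),
\]
where $B=\frac12E[\dot g_1\dot g_1^Tg_1^{-2}(\theta_0)]$ is positive definite and
\[
A^{GH}=\frac14E\left[\frac{\dot g_1\dot g_1^T}{g_1^4(\theta_0)}
\int_0^1\big(e^{\beta_0(1-t)}-1\big)^2\Big(2M_t+\frac{\alpha_0}{\beta_0}\Big)^2\sigma_t^2\,dt\right].
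\]
\end{theorem}

Here $M_t=X_t-X_0-\mu t$. Expanding the square gives the formula of Yuan et al.\ (2021), which is written for $\mu=0$.

The last result is a supplement and is not used in proving the theorems. It justifies the passage from squared to signed returns, which the original proof takes for granted.

\begin{proposition}\label{onesided}
Theorems~\ref{rate} and~\ref{clt} remain true if (d) is replaced by the condition that the model runs on $[0,\infty)$ and $(D_i,Z_i^2)_{i\ge1}$ is stationary. The model then has a stationary solution, under which $A^{GH}$ and $B$ are computed.
\end{proposition}

\section{CONCLUSION}

We derived the consistency, rate and asymptotic normality of the GQARCH-It\^o estimator from one quadratic representation valid on the whole parameter space. The diffusion enters the proof of the theorems only through Proposition~\ref{decomp} and Lemma~\ref{rank}. The intraday data enter only through (f), so any other vanishing error bound can take the place of $m^{-1/4}$.

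\section*{REFERENCES}
{\small\parindent=0pt\parskip=3pt

Berkes I, Horv\'ath L, Kokoszka P. 2003. GARCH processes: structure and estimation. \emph{Bernoulli} \textbf{9}: 201--227.

Billingsley P. 1961. The Lindeberg--L\'evy theorem for martingales. \emph{Proceedings of the American Mathematical Society} \textbf{12}: 788--792.

Drost FC, Klaassen CAJ. 1997. Efficient estimation in semiparametric GARCH models. \emph{Journal of Econometrics} \textbf{81}: 193--221.

Fournier N, Printems J. 2010. Absolute continuity for some one-dimensional processes. \emph{Bernoulli} \textbf{16}: 343--360.

Goldstein S. 1979. Maximal coupling. \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete} \textbf{46}: 193--204.

Hairer M, Mattingly JC. 2011. Yet another look at Harris' ergodic theorem for Markov chains. In \emph{Seminar on Stochastic Analysis, Random Fields and Applications VI}, 109--117. arXiv:0810.2777.

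Kim D, Wang Y. 2016. Unified discrete-time and continuous-time models and statistical inferences for merged low-frequency and high-frequency financial data. \emph{Journal of Econometrics} \textbf{194}: 220--230.

Lee SW, Hansen BE. 1994. Asymptotic theory for the GARCH(1,1) quasi-maximum likelihood estimator. \emph{Econometric Theory} \textbf{10}: 29--52.

Pollard D. 1984. \emph{Convergence of Stochastic Processes}. Springer, New York.

Sentana E. 1995. Quadratic ARCH models. \emph{Review of Economic Studies} \textbf{62}: 639--661.

Song X. 2026. Network realized GARCH--It\^o models: volatility spillovers with high-frequency identification. arXiv:2609.29515.

Straumann D, Mikosch T. 2006. Quasi-maximum-likelihood estimation in conditionally heteroscedastic time series: a stochastic recurrence equations approach. \emph{Annals of Statistics} \textbf{34}: 2449--2495.

Yamada T, Watanabe S. 1971. On the uniqueness of solutions of stochastic differential equations. \emph{Journal of Mathematics of Kyoto University} \textbf{11}: 155--167.

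Yuan H, Zhou Y, Xu L, Sun Y, Cui X. 2021. A new volatility model: GQARCH-It\^o model. arXiv:2101.05644.
\par}

\section*{APPENDIX}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\subsection*{A1. Proof of Proposition \ref{decomp}}

Take $i=1$ and write $E_0$ for expectation given $\F_0$.

(a) The function $f(t)=(e^{\beta(1-t)}-1)/\beta$ satisfies $f(0)=b$, $f(1)=0$, $\int_0^1f=a$ and $f'+\beta f=-1$. By \eqref{sde} and It\^o's formula,
\[
d\{f(t)\sigma_t^2\}=-\sigma_t^2\,dt+f(t)\{\omega+(\gamma-1)\sigma_0^2\}\,dt+f(t)(2\beta M_t+\alpha)\sigma_t\,dB_t .
\]
Integrating over $[0,1]$ gives $V_1=h_1+D_1$. For \eqref{rec}, insert $\sigma_1^2=\omega+\gamma\sigma_0^2+\beta Z_1^2+\alpha Z_1$ into $h_2=a\omega+\rho\sigma_1^2$ and use $\rho+(1-\gamma)a=b$.

(b) Since $\sigma_t^2\le C(h_1+M_t^2)$, the drift of $M_t^8$ is $28M_t^6\sigma_t^2\le C(h_1^4+M_t^8)$. Stopping, Gronwall's inequality and Fatou's lemma give $E_0M_t^8\le Ch_1^4$ for $t\le1$. Hence $E_0\sigma_t^8$, $E_0V_1^4$ and $E_0D_1^4$ are at most $Ch_1^4$. The stochastic integrals defining $Z_1$ and $D_1$ are therefore conditionally square-integrable martingales, and $E_0Z_1^2=E_0V_1=h_1$.

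(c) For a large constant $R$, on the event $\{h_1>R\}$ we have $\sigma_t^2\ge\gamma\sigma_0^2-\alpha^2/(4\beta)\ge ch_1$. On this event $E_0(2\beta M_t+\alpha)^2\ge4\beta^2E_0M_t^2\ge cth_1$, so the It\^o isometry gives $E_0D_1^2\ge ch_1^2$. H\"older's inequality $(E_0D_1^2)^3\le(E_0|D_1|)^2E_0D_1^4$ then gives $E_0|D_1|\ge ch_1$. Thus $Eh_1\le R+CE|D_1|$. \qed

\subsection*{A2. Proof of Theorem \ref{rate}}

We use two classical limit theorems.
\begin{itemize}
\item[(E)] Let $F_i$ be a stationary ergodic sequence of continuous random functions on a compact subset of a Euclidean space, with $E\sup|F_1|<\infty$. Then almost surely $n^{-1}\sum_{i\le n}F_i$ converges uniformly to the continuous function $EF_1$ (see Straumann and Mikosch, 2006, Theorem 2.7).
\item[(M)] If $\zeta_i$ are stationary ergodic square-integrable martingale differences, then $n^{-1/2}\sum_{i\le n}\zeta_i\xrightarrow{d}N(0,E\zeta_1\zeta_1^T)$ (Billingsley, 1961, with the Cram\'er--Wold device).
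\end{itemize}

Let $\phi(\theta)=(\omega^g,\beta^g,\gamma,\alpha^g)^T$ and $\Delta=\Delta(\theta)=\phi(\theta)-\phi(\theta_0)$. In the order $\gamma,\beta,\omega,\alpha$, the map $\phi$ is triangular. Its diagonal derivatives $1,\partial_\beta(\rho\beta),b,\rho$ are positive for $\beta>0$ and $\gamma\ge0$, by the integral formula for $\rho$. So $\phi$ is injective on $\K$, and its Jacobian $J$ at $\theta_0$ is invertible. By compactness,
\begin{equation}\label{lip}
|\theta-\theta_0|\le C|\Delta|\qquad\text{on }\K .
\end{equation}

By Assumption~\ref{ass}(a), $0<\gamma_0\le\bar\gamma:=\max_{\K}\gamma<1$, and
\begin{equation}\label{pos}
c(1+z^2)\le\omega^g+\beta^gz^2+\alpha^gz\le C(1+z^2)\qquad(z\in\mathbb R,\ \theta\in\K).
\end{equation}
By Proposition~\ref{decomp}(c) and stationarity, $Eh_i=EZ_i^2$ is a finite constant. Hence \eqref{series} converges uniformly, $g_i\ge c$, and $E\sup_{\K}g_i<\infty$. Iterating \eqref{rec} gives $g_i(\theta_0)=h_i$.

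Put $x_i=(1,Z_i^2,h_i,Z_i)^T$. Subtracting the recursions for $g_i$ and $h_i$ gives $g_{i+1}-h_{i+1}=\Delta^Tx_i+\gamma(g_i-h_i)$. Therefore
\begin{equation}\label{lin}
g_i(\theta)-h_i=\Delta^Tw_i,\qquad w_i=w_i(\gamma)=\sum_{k\ge0}\gamma^kx_{i-1-k}.
\end{equation}
The functions $g_i$ and $w_i$ are $\F_{i-1}$-measurable, and $(g_i,w_i,D_i)$ is stationary and ergodic.

\begin{lemma}\label{env}
For every $p>1$, $\ E\sup_{\K}\,|w_i|^p/(g_ih_i)^{p-1}<\infty$.
\end{lemma}

\begin{proof}
Let $y_k=1+Z_{i-1-k}^2$ and $r=\max(\gamma,\gamma_0)$. By \eqref{pos}, $\sum_k\gamma^kh_{i-1-k}\le C\sum_kkr^{k-1}y_k$. As $r\ge\gamma_0>0$, it follows that $|w_i|\le C\sum_k(k+1)r^ky_k$. H\"older's inequality gives
\[
|w_i|^p\le C\Big(\sum_kr^ky_k\Big)^{p-1}\sum_k(k+1)^p\,\bar\gamma^ky_k .
\]
By \eqref{pos}, the first sum is at most $C\max(g_i,h_i)\le Cg_ih_i$. The second is integrable and free of $\theta$.
\end{proof}

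\begin{lemma}\label{rank}
The vectors $x_1,\dots,x_4$ are almost surely linearly independent. The same holds with $\widetilde g_i(\theta_0)$ in place of $h_i$.
\end{lemma}

\begin{proof}
Let $z$ be $\F_{i-1}$-measurable. By continuity of $\sigma$, as $\tau\downarrow0$,
\[
\tau^{-1/2}(Z_i-z)=\tau^{-1/2}\{M_{i-\tau}-z+\sigma_{i-\tau}(B_i-B_{i-\tau})\}+o_p(1).
\]
Given $\F_{i-\tau}$, the main term is normal with standard deviation $\sigma_{i-\tau}$, so it lies in $[-\varepsilon,\varepsilon]$ with probability at most $\varepsilon/\sigma_{i-\tau}$. Hence $P(Z_i=z)\le E\min(1,\varepsilon/\sigma_i)$ for every $\varepsilon>0$, and $P(Z_i=z)=0$. Consequently $Z_i$ is almost surely not a root of a nonconstant polynomial with $\F_{i-1}$-measurable coefficients. In particular $h_2\ne h_1$ almost surely, by \eqref{rec}.

For $j=2,3,4$, choose an $\F_{j-1}$-measurable unit vector $\lambda$ orthogonal to $x_1,\dots,x_{j-1}$. If $x_j$ lies in their span, then $\lambda^Tx_j=0$. Outside a null set this forces $\lambda_2=\lambda_4=0$. Then $\lambda_1+\lambda_3h_1=\lambda_1+\lambda_3h_2=0$, which contradicts $|\lambda|=1$. The argument applies to any solution of \eqref{rec} with an $\F_0$-measurable initial value.
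\end{proof}

Let $Q(\theta)=2\{\widetilde L^{GH}_{n,m}(\theta_0)-\widetilde L^{GH}_{n,m}(\theta)\}$ and $d_i=D_i/h_i$. By Proposition~\ref{decomp}(b),
\begin{equation}\label{md}
E[d_i|\F_{i-1}]=0,\qquad E[d_i^2|\F_{i-1}]\le C .
\end{equation}
Define $S_n(\gamma)=n^{-1}\sum_{i\le n}d_iw_i(\gamma)/h_i$. By \eqref{md}, Lemma~\ref{env} with $p=2$, and (M),
\begin{equation}\label{score}
\sqrt n\,S_n(\gamma_0)\xrightarrow{d}N(0,\Sigma),\qquad
\Sigma=E\big[D_1^2\,w_1(\gamma_0)w_1(\gamma_0)^T/h_1^4\big].
\end{equation}

\begin{lemma}\label{quad}
Uniformly on $\K$,
\begin{equation}\label{main}
Q(\theta)=\Delta^TH(\theta)\Delta-\Delta^TS_n(\gamma_0)+o_p(1)|\Delta|^2+O_p(m^{-1/4})|\Delta|+n^{-1}T_{n,m}(\theta).
\end{equation}
The matrix $H(\theta)$ is nonrandom and continuous, its eigenvalues are at least $c$ on $\K$, and $H(\theta_0)=\frac12E[w_1(\gamma_0)w_1(\gamma_0)^T/h_1^2]$. Moreover, $\sup_{\K}|T_{n,m}|=O_p(1)$, and $T_{n,m}(\theta_{n,m})=o_p(1)$ whenever $\theta_{n,m}\to\theta_0$ in probability.
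\end{lemma}

\begin{proof}
With $\eta_i=RV_i-V_i$, we have
\begin{equation}\label{split}
Q(\theta)=\frac1n\sum_{i=1}^n\{\ell(g_i,V_i)-\ell(h_i,V_i)\}
+\frac1n\sum_{i=1}^n\eta_i\Big(\frac1{g_i}-\frac1{h_i}\Big)
+\frac{U(\theta)-U(\theta_0)}n,
\end{equation}
where
\[
U(\theta)=\sum_{i=1}^n\{\ell(\widetilde g_i,V_i)-\ell(g_i,V_i)\}+\sum_{i=1}^n\eta_i\Big(\frac1{\widetilde g_i}-\frac1{g_i}\Big).
\]
We take the three terms of \eqref{split} in turn.

\emph{The main term.} For $r>0$ we have $r\log r-r+1=\kappa(r)(r-1)^2$, where
\[
\kappa(r)=\int_0^1\frac{1-t}{1-t+tr}\,dt\in(0,1),\qquad\kappa(1)=\tfrac12 .
\]
Taking $r=g/h$ and using $(g-h)/g=(g-h)/h-(g-h)^2/(gh)$, we obtain for $y=h(1+d)$ the identity
\[
\ell(g,y)-\ell(h,y)=\{\kappa(g/h)+d\}\frac{(g-h)^2}{gh}-d\,\frac{g-h}h .
\]
By \eqref{lin}, the first term of \eqref{split} therefore equals
\[
\Delta^TH_n(\theta)\Delta-\Delta^TS_n(\gamma),\qquad
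H_n(\theta)=\frac1n\sum_{i=1}^n\{\kappa(g_i/h_i)+d_i\}\frac{w_iw_i^T}{g_ih_i}.
\]
By Lemma~\ref{env} with $p=2$, \eqref{md} and (E), $H_n$ converges uniformly to the continuous function
\[
H(\theta)=E\big[\kappa(g_1/h_1)\,w_1w_1^T/(g_1h_1)\big].
\]
If $\lambda^TH(\theta)\lambda=0$, then $\lambda^Tw_i=0$ almost surely for all $i$. Then $\lambda^Tx_i=\lambda^T(w_{i+1}-\gamma w_i)=0$, and $\lambda=0$ by Lemma~\ref{rank}. Compactness gives the eigenvalue bound.

On $[0,\bar\gamma]$ we have $|w_i'(\gamma)|\le\sum_kk\bar\gamma^{k-1}|x_{i-1-k}|$, which is integrable. So $\sup|S_n'|\to0$ by \eqref{md} and (E). Since $|\gamma-\gamma_0|\le|\Delta|$, replacing $\Delta^TS_n(\gamma)$ by $\Delta^TS_n(\gamma_0)$ costs $o_p(1)|\Delta|^2$.

\emph{The measurement error.} By \eqref{lin}, the second term of \eqref{split} is bounded in absolute value by
\[
|\Delta|\cdot\frac1n\sum_{i=1}^n|\eta_i|\sup_{\K}\frac{|w_i|}{g_ih_i}.
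\]
The supremum lies in $L_{1+1/\delta}$ by Lemma~\ref{env}, because $g_ih_i\ge c$. By H\"older's inequality and (f), the average has mean at most $Cm^{-1/4}$.

\emph{The initial value.} We have $\widetilde g_i-g_i=\gamma^{i-1}(\widetilde g_1-g_1)$, and $\widetilde g_i\ge c$ for $i\ge2$. So there is a finite random variable $\xi$ such that
\begin{equation}\label{init}
|\log(\widetilde g_i/g_i)|+|1/\widetilde g_i-1/g_i|\le\xi\bar\gamma^{\,i}\qquad(i\ge1,\ \theta\in\K).
\end{equation}
The second sum in $U$ is thus bounded by $\xi\sum_{i\le n}\bar\gamma^{\,i}|\eta_i|=O_p(m^{-1/4})$. The first is dominated termwise by $\xi\sum_i\bar\gamma^{\,i}(1+V_i)<\infty$, so almost surely it converges uniformly to a continuous function. Hence $T_{n,m}=U-U(\theta_0)$ has the stated properties.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{rate}.}
Since $Q(\est)\le Q(\theta_0)=0$, Lemma~\ref{quad} gives, at $\theta=\est$,
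\[
\{c-o_p(1)\}|\Delta|^2\le\{|S_n(\gamma_0)|+O_p(m^{-1/4})\}|\Delta|+O_p(n^{-1}).
\]
By \eqref{score}, $|\Delta|=O_p(m^{-1/4}+n^{-1/2})$. With \eqref{lip}, this proves (b) and hence consistency.

The function $g\mapsto\ell(g,y)$ has its only minimum at $g=y$. So $\theta$ maximizes $L_n^{GH}$ if and only if $\widetilde g_i(\theta)=\widetilde g_i(\theta_0)$ for all $i\le n$. For $n\ge5$, subtracting the recursions then gives $(1,Z_i^2,\widetilde g_i(\theta_0),Z_i)\Delta=0$ for $i\le4$. By Lemma~\ref{rank}, $\Delta=0$, and so $\theta=\theta_0$. \qed

\subsection*{A3. Proof of Theorem \ref{clt}}

Let $H_0=H(\theta_0)$ and $v^*=\frac12H_0^{-1}\sqrt n\,S_n(\gamma_0)=O_p(1)$. As $J$ is invertible, with probability tending to one there is $\theta^*\in\Theta$ with $\sqrt n\,\Delta(\theta^*)=v^*$. Since $m^{-1/4}=o(n^{-1/2})$, the vector $v=\sqrt n\,\Delta(\theta)$ is $O_p(1)$ both at $\theta=\theta^*$ and at $\theta=\est$. At these two points \eqref{main} reads
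\[
nQ(\theta)=(v-v^*)^TH_0(v-v^*)-v^{*T}H_0v^*+o_p(1).
\]
The inequality $Q(\est)\le Q(\theta^*)$ therefore forces $\sqrt n\,\Delta(\est)=v^*+o_p(1)$.

By \eqref{lin}, $\dot g_1=J^Tw_1(\gamma_0)$. Thus $B=J^TH_0J$ is positive definite, and the conditional It\^o isometry for $D_1$ gives $A^{GH}=\frac14J^T\Sigma J$. By the delta method and \eqref{score},
\[
\sqrt n\,(\est-\theta_0)=J^{-1}v^*+o_p(1)=\tfrac12B^{-1}J^T\sqrt n\,S_n(\gamma_0)+o_p(1)
\xrightarrow{d}N(0,B^{-1}A^{GH}B^{-1}).
\]
This completes the proof of both theorems. \qed

\subsection*{A4. Proof of Proposition \ref{onesided} (supplement)}

We show that the data can be made to coincide eventually with a stationary ergodic solution. We drop the subscript $0$ from the parameters and use two general facts.
\begin{itemize}
\item[(H)] Suppose a Markov kernel $P$ satisfies $PW\le qW+C$ for some function $W\ge0$ and some $q\in(0,1)$. Suppose also that on each set $\{W\le R\}$ the measures $P(s,\cdot)$ dominate a common nonzero measure. Then there is a unique invariant law, it integrates $W$, and the chain converges to it in total variation from every state (Hairer and Mattingly, 2011, Theorems 1.2 and 3.2).
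\item[(C)] Suppose the laws of two sequences of random vectors, shifted by $k$ steps, have total variation distance tending to zero as $k\to\infty$. Then the sequences can be coupled to agree from a finite random time on (Goldstein, 1979).
\end{itemize}

Given $\sigma_0^2=s$, the process $M$ solves $dM_t=\varsigma_s(t,M_t)\,dB_t$ on $[0,1]$, where
\[
\varsigma_s(t,x)^2=\max\{0,\ (1-t+\gamma t)s+\omega t+\beta x^2+\alpha x\}.
\]
The coefficient $\varsigma_s$ has linear growth and is locally $\frac12$-H\"older in $x$, so the equation has a unique strong solution (Yamada and Watanabe, 1971). Hence $(\sigma_i^2,Z_i,D_i)$ is a Markov chain whose transitions depend only on $\sigma_i^2$. We restrict $s$ to the initial values from which, almost surely, the truncation at zero is never needed and all $\sigma_i$ are positive. This set is absorbing and contains $\sigma_0^2$ almost surely.

\emph{Drift.} By Proposition~\ref{decomp}, $E[h_2|\F_0]=\omega^g+(\gamma+\beta^g)h_1$. Since $Eh_2=EZ_2^2=EZ_1^2=Eh_1<\infty$, we get $\gamma+\beta^g<1$. This is the first condition of (H), with $W(s)=a\omega+\rho s$.

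\emph{Minorization.} Fix $R$; all bounds below are uniform in $s\le R$. By symmetry we may take $\alpha\ge0$. We have $EM_{1/2}=0$ and $EM_{1/2}^4\le C$, and $E\sigma_t^2\ge\omega t$ gives $EM_{1/2}^2\ge\omega/8$. By H\"older's inequality $EM_{1/2}^+\ge c$. So $M_{1/2}$ falls in a fixed compact subinterval of $(0,\infty)$ with probability at least $c$.

For $\frac12\le t\le1$ and $x\ge0$, the function $\varsigma_s$ is smooth and $\varsigma_s^2\ge\omega/2$. Put $Y_t=\int_0^{M_t}dx/\varsigma_s(t,x)$ and fix a large $L$. Until $Y$ leaves $(0,L)$, it satisfies $dY_t=\psi(t,Y_t)\,dt+dB_t$, where $\psi$ and its first derivatives are bounded. On paths staying in $(0,L)$, the Girsanov density $\exp(\int\psi\,dY-\frac12\int\psi^2dt)$ is bounded below, because It\^o's formula turns $\int\psi\,dY$ into bounded boundary terms and time integrals. Brownian motion killed on leaving $(0,L)$ has a positive continuous transition density.

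It follows that, on any fixed compact subinterval of $(0,\infty)$, the law of $Z_1$ dominates a positive multiple of Lebesgue measure. The same then holds for $\sigma_1^2=\omega+\gamma s+\beta Z_1^2+\alpha Z_1$ on $[\omega+\gamma R+1,\ \omega+\gamma R+2]$. This is the second condition of (H).

\emph{Coupling.} The invariant law from (H) defines a two-sided stationary solution. It is ergodic because the invariant law is unique, and it satisfies $E|D_1|\le2Eh_1<\infty$. By (H) and (C), it can be realized on an extension of the probability space so that its $(\sigma_i^2,Z_i,D_i)$ agree with those of the data from a finite random day on.

Define $g_i,h_i,w_i,d_i,V_i$ from the stationary solution. Let $V_i'$ be the integrated volatility of the data, and put $\eta_i=RV_i-V_i'$. Then \eqref{split} holds with $\ell(\widetilde g_i,V_i')$ in place of $\ell(\widetilde g_i,V_i)$ in $U$, which alters only finitely many continuous terms. The bound \eqref{init} persists, since $\widetilde g_i$ and $g_i$ eventually obey the same recursion. The errors $\eta_i$ were used only through (f), so Lemma~\ref{quad} holds. Lemma~\ref{rank} does not use stationarity. The proofs of Theorems~\ref{rate} and~\ref{clt} therefore apply unchanged. \qed

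\end{document}
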